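# The Complexity of Final Time Horizon Optimization in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global optimization of the time horizon in continuous time linear quadratic control. The plant is time invariant and controllable, the data are rational, time has a positive price, and unstable motions are penalized in a sense made precise below. For up to three states, we find a horizon with cost within $\varepsilon$ of the optimum in time polynomial in the input length and $\log(1/\varepsilon)$. The same holds in any dimension if all but one of the frequencies of the Hamiltonian matrix are well damped. Both statements are sharp: with four states, one input and two lightly damped frequencies, the optimal cost is NP-hard to approximate within an exponential factor. When the whole terminal state is prescribed, we derive a mixed integer update law for the final time. It gives a fully polynomial approximation scheme in every fixed dimension, with no damping assumption. Unless P = NP, the restriction to fixed dimension cannot be removed, and the dependence on $1/\varepsilon$ cannot be made polylogarithmic.

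## 1 Introduction

The duration of a maneuver is often as much a design variable as the control that executes it. Within Differential Dynamic Programming, a free final time was treated by Jacobson and Mayne [1] under the assumption of a nearly optimal initialization. Sun, Theodorou and Tsiotras [2] expanded the value function around an arbitrary nominal trajectory and obtained a Newton type update for the horizon, which recovered the analytical optimum on a double integrator. Later local methods include bilevel [3] and free horizon Newton schemes [4]. The linear quadratic case is classical [5], and it is solved at every edge of the kinodynamic RRT* planner [6].

Even in that case the cost can have several local minima as a function of the horizon [6]. Methods with a global guarantee therefore scan the horizons, either by forward integration [6] or by one Riccati type pass in discrete time [7, 8, 9]. Their work grows at least in proportion to the horizon, which can be exponential in the length of the input. An exception is time and energy optimal steering of a nilpotent plant, which reduces to polynomial root finding [6]. To our knowledge, it has not been known whether the scan can be avoided in general.

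In this paper we answer that question for controllable time invariant plants with a positive price on time. We assume that either the terminal conditions penalize every direction or the running cost observes every strictly unstable mode. The results are summarized below. Here $L$ is the input length and $n$ is the state dimension. An FPTAS is an algorithm with relative error $\varepsilon$ and running time polynomial in $L$ and $1/\varepsilon$.

| Terminal condition | $n\le3$, or all but one frequency well damped | Fixed $n$ | Arbitrary $n$ |
|---|---|---|---|
| Quadratic cost and affine constraint | $\mathrm{poly}(L,\log\frac1\varepsilon)$ | NP-hard within a factor $2^{\delta L}$ at $n=4$ | NP-hard within a factor $2^{\delta L}$ |
| Prescribed state | $\mathrm{poly}(L,\log\frac1\varepsilon)$ | FPTAS; high precision is NP-hard at $n=14$ | NP-hard within any constant factor |
| Origin, no drift | $\mathrm{poly}(L,\log\frac1\varepsilon)$ | FPTAS; high precision is NP-hard at $n=14$ | FPTAS; high precision is NP-hard |

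The algorithms need no initial guess. They are complexity results, and we have not implemented them. The lower bounds use binary encoded data with widely separated time scales. They rule out polynomial time unless P = NP, and they are consistent with the efficiency of a scan over few oscillations.

Several ingredients come from earlier work. The splitting of an extremal into modes anchored at the two endpoints goes back to Wilde and Kokotović [10]. Our reductions in fixed dimension start from the theorem of Manders and Adleman [11], which is also the source of hardness for polynomial integer optimization in the plane [12]. NP-hardness for uncontrolled linear differential equations in unbounded dimension was proved in [13]. A connection between distances of torus orbits and the closest vector problem was established in [14].

## 2 Problem Formulation and Analysis

The problem is to approximate $V^*=\inf_{T\ge0}V(T)$, together with a horizon that nearly attains it, where

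$$V(T)=\min_{u(\cdot)}\Big[\phi(x(T))+\int_0^T\big(c+x^{\mathsf T}Qx+u^{\mathsf T}Ru\big)\,dt\Big]\tag{1}$$

subject to

$$\dot x=Ax+Bu+w,\qquad x(0)=x_0,\qquad Cx(T)=d.\tag{2}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\phi(x)=(x-p)^{\mathsf T}Q_f(x-p)$, $Q,Q_f\succeq0$, $R\succ0$ and $c>0$. The matrix $C$ has full row rank and may be empty. We set $V(0)=\phi(x_0)$ if $Cx_0=d$, and $V(0)=\infty$ otherwise. All data are rational, with total binary length $L$. Throughout we assume:

- **(A1)** The pair $(A,B)$ is controllable.
- **(A2)** Either $Q_f+C^{\mathsf T}C\succ0$, or $(Q,A)$ has no unobservable eigenvalue with positive real part.

Assumption (A2) holds, for example, when the terminal state is prescribed, when $(Q,A)$ is detectable, and for every chain of integrators. We write

$$S=BR^{-1}B^{\mathsf T},\qquad H=\begin{bmatrix}A&-S\\-Q&-A^{\mathsf T}\end{bmatrix}.$$

For a state and costate pair $z=(x,\lambda)$, let $|z|_*^2=x^{\mathsf T}Qx+\lambda^{\mathsf T}S\lambda$ and $\|z\|_T^2=\int_0^T|z(t)|_*^2\,dt$.

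Given $\varepsilon\in(0,1)$, put $\ell=L+\lceil\log_2(1/\varepsilon)\rceil$. The letter $K$ denotes an effective bound of the form $2^{\mathrm{poly}(\ell)}$, which may change between occurrences. We use four standard facts. The matrices in the first two are rational of size $\mathrm{poly}(\ell)$.

**(F1)** We have $e^{Xt}=\sum_{\mu,j}t^je^{\mu t}X_{\mu j}$, where $\mu$ runs over the eigenvalues of $X$, $j<\dim X$, and $\|X_{\mu j}\|\le K$. The $\mu$ and $X_{\mu j}$ can be computed to $b$ bits in time $\mathrm{poly}(\ell,b)$. Rational multiples of the real and imaginary parts of eigenvalues can be compared with each other, and with rationals, in polynomial time. This follows by taking residues of the resolvent and using root separation and isolation for the characteristic polynomial [15].

**(F2)** If $(X,Y)$ is controllable and $\tau\ge1/K$, then $\int_0^\tau|Y^{\mathsf T}e^{\pm X^{\mathsf T}t}v|^2dt\ge|v|^2/K$.

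To see this, let $k=\dim X$ and $|v|=1$. The Kalman matrix is rational of full rank, so some derivative of $Y^{\mathsf T}e^{\pm X^{\mathsf T}t}v$ of order less than $k$ has norm at least $1/K$ at $t=0$. The least eigenvalue of the Hilbert matrix is at least $2^{-O(k)}$. Hence, on a short interval $[0,\tau']$, the Taylor polynomial of degree $k-1$ has $L^2$ norm at least $\tau'^{\,k-1/2}/K$. The remainder has norm at most $K\tau'^{\,k+1/2}$, and it suffices to take $\tau'=2^{-\mathrm{poly}(\ell)}\le\tau$.

**(F3)** For a fixed number of real variables, quantifier elimination and the computation of sample points take time polynomial in the number, degrees and coefficient lengths of the polynomials [15, 16].

**(F4)** A rational convex quadratic function can be minimized exactly over the mixed integer points of a rational polytope, or infeasibility detected, in polynomial time when the number of integer variables is fixed [17, Theorem 3].

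### 2.1 Terminal Conditions and the Range of the Horizon

We first show that the boundary value problem for a fixed horizon loses only polynomially many bits, even when the horizon is exponentially long.

Suppose that $\dot\lambda=-Qx-A^{\mathsf T}\lambda$, that $u=-R^{-1}B^{\mathsf T}\lambda$, and that $\dot{\hat x}=A\hat x+B\hat u+\hat w$. Differentiation of $\lambda^{\mathsf T}\hat x$ gives

$$\int_0^T(x^{\mathsf T}Q\hat x+u^{\mathsf T}R\hat u)\,dt=\lambda(0)^{\mathsf T}\hat x(0)-\lambda(T)^{\mathsf T}\hat x(T)+\int_0^T\lambda^{\mathsf T}\hat w\,dt.\tag{3}$$

By (A1), the problem of minimizing $x^{\mathsf T}Qx+u^{\mathsf T}Ru$ subject to $Ax+Bu+w=0$ is feasible. Its optimality conditions give a rational $z_e=(x_e,\lambda_e)$ of polynomial size with $Hz_e+(w,0)=0$.

By (F2) we can steer from $x_0$ to $x_e$ in a short time, wait there, and then steer to a rational point with $Cx=d$. This gives $V(1)\le K$. Since $V(T)\ge cT$, horizons above some $T_+=2^{\mathrm{poly}(\ell)}$ can be discarded.

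For $T\le1/(1+\|A\|)$, any control of cost at most $V(1)$ satisfies $|x(T)-x_0|\le K\sqrt T$. Choose $T_-=2^{-\mathrm{poly}(\ell)}$ small enough. If $Cx_0\ne d$, then $|Cx_0-d|\ge1/K$, so no such control is feasible for $T\le T_-$. If $Cx_0=d$, any such control with $T\le T_-$ costs at least $V(0)-\varepsilon/2$. It therefore suffices to optimize over $[T_-,T_+]$ and compare the result with $T=0$.

Let the columns of $C_\perp$ be a rational basis of $\ker C$, and define the boundary operator

$$E_0z(0)+E_1z(T)=\big(x(0),\ Cx(T),\ C_\perp^{\mathsf T}(\lambda(T)-Q_fx(T))\big).$$

Take $T\in[T_-,T_+]$ and any solution of $\dot z=Hz$. Denote its boundary data by $e=(e_1,e_2,e_3)$, and put $Y=|z(0)|+|z(T)|$.

By (F2), a unit vector can be steered to the origin at the start of $[0,T]$, or reached from the origin at its end, with zero drift and quadratic cost at most $K$. Using these trajectories in (3), together with the Cauchy–Schwarz inequality, we get

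$$|\lambda(0)|+|\lambda(T)|\le K\|z\|_T.\tag{4}$$

Next, write $x(T)=C^+e_2+C_\perp y$, where $C^+$ is the pseudoinverse and $|y|\le K|x(T)|$. Identity (3) with $\hat x=x$ yields

$$\|z\|_T^2+x(T)^{\mathsf T}Q_fx(T)=\lambda(0)^{\mathsf T}e_1-(\lambda(T)-Q_fx(T))^{\mathsf T}C^+e_2-e_3^{\mathsf T}y\le K|e|Y.\tag{5}$$

We also claim that

$$|x(T)|^2\le K\big(\|z\|_T^2+x(T)^{\mathsf T}Q_fx(T)+|e|^2\big).\tag{6}$$

This is immediate under the first alternative in (A2). Under the second, split $x=(x_o,x_u)$ by a rational observability decomposition of $(Q,A)$. Variation of constants and (F2), on a short interval adjacent to $t$, give $|x_o(t)|\le K\|z\|_T$ for all $t\in[0,T]$. The component $x_u$ is driven by $x_o$ and $u$ through a matrix $A_u$ with spectrum in the closed left half plane. By (F1), $\|e^{A_ut}\|\le K$ on $[0,T_+]$, and (6) follows.

Together, (4)–(6) give $Y^2\le K(|e|Y+|e|^2)$. Hence

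$$|z(0)|+|z(T)|\le K\,|E_0z(0)+E_1z(T)|.\tag{7}$$

In particular, the boundary value problem has a unique solution for all boundary data. The conditions of the minimum principle are sufficient by convexity. Thus the optimal state and costate are $z_e+z$, where $\dot z=Hz$ and $z$ has rational boundary data $e$ that do not depend on $T$. Expanding the cost and applying (3), we find

$$V(T)=(c+|z_e|_*^2)\,T+\Psi(z(0),z(T)),\tag{8}$$

where $\Psi$ is the quadratic polynomial

$$\Psi=\phi(x_e+x(T))+(2\lambda_e+\lambda(0))^{\mathsf T}x(0)-(2\lambda_e+\lambda(T))^{\mathsf T}x(T).$$

Let $\Pi$ be the spectral projector of $H$ for the eigenvalues with $\operatorname{Re}\mu\le0$, and set

$$Z_0(T)=\Pi+e^{-HT}(I-\Pi),\qquad Z_1(T)=e^{HT}\Pi+I-\Pi,\qquad \mathcal M(T)=E_0Z_0+E_1Z_1.$$

Solutions of $\dot z=Hz$ are parametrized by $\zeta=\Pi z(0)+(I-\Pi)z(T)$, with $z(0)=Z_0\zeta$ and $z(T)=Z_1\zeta$. Therefore (7) and (F1) give

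$$z(0)=Z_0\mathcal M^{-1}e,\qquad z(T)=Z_1\mathcal M^{-1}e,\qquad \|Z_i\|,\ \|Z_i'\|,\ \|\mathcal M^{-1}\|\le K.\tag{9}$$

It follows that $V$ is $K$-Lipschitz on $[T_-,T_+]$, and that an error $\delta\le1/K$ in $Z_0,Z_1$ changes the value (8) by at most $K\delta$. In particular, $V(T)$ can be evaluated in polynomial time to any given number of bits for each rational $T>0$, after enlarging the range to contain $T$. Thus all the hardness found in Section 3 comes from the freedom of the horizon.

### 2.2 Derivation of the Algorithm with One Lightly Damped Frequency

For an integer $q\ge1$, call an eigenvalue $\mu$ of $H$ *$q$-damped* if $|\operatorname{Im}\mu|\le q|\operatorname{Re}\mu|$. Real eigenvalues, including zero, are always $q$-damped. When $(Q,A)$ is detectable, the stable eigenvalues of $H$ are the poles of the infinite horizon regulator, so $1/q$ is essentially a damping ratio. In this subsection we assume that all eigenvalues that are not $q$-damped have the same frequency $|\operatorname{Im}\mu|=\omega$. If there are none, we take $\omega=0$.

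Cover $[T_-,T_+]$ by $\mathrm{poly}(\ell)$ windows $[T_0,2T_0]$, and let $P$ be a large integer. The entries of $Z_0$ and $Z_1$ are combinations of terms $T^je^{\mu T}$ with $\operatorname{Re}\mu\le0$ and coefficients bounded by $K$. On a given window we approximate each exponential within $O(2^{-P})$.

First let $\mu$ be $q$-damped. If $|\operatorname{Re}\mu|T_0\ge P$, we replace $e^{\mu T}$ by zero. Otherwise $|\mu T|\le4qP$, and we use the Taylor polynomial of degree $40qP$.

Every other exponential has the form $e^{(\operatorname{Re}\mu)T}e^{\pm i\omega T}$, and its first factor is treated in the same way. For the second factor, choose a rational $\nu$ with $|2\pi\nu-\omega|T_+\le2^{-P}$. If $k$ is an integer and $\theta=\nu T-k\in[0,1]$, then

$$e^{\pm i\omega T}=e^{\pm2\pi i\theta}+O(2^{-P}).$$

We replace $e^{\pm2\pi i\theta}$ by its Taylor polynomial of degree $O(P)$ in $\theta$.

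After rounding the coefficients and taking real parts, we have polynomial matrices $\tilde Z_i(T,k)$ with rational coefficients. They are within $K2^{-P}$ of $Z_i(T)$ whenever $k$ is an integer with $0\le\nu T-k\le1$. Here $K$ does not depend on $P$.

Substitute these matrices in (8) and (9). Cramer's rule expresses the result as $f(T,k)/g(T,k)$, where $g=(\det\tilde{\mathcal M})^2$. For a suitable $P=\mathrm{poly}(\ell)$, all such pairs $(T,k)$ satisfy

$$g(T,k)>0,\qquad |f(T,k)/g(T,k)-V(T)|\le\varepsilon/20.$$

The polynomials $f$ and $g$ have two variables, and their degrees and coefficient lengths are $\mathrm{poly}(\ell,q)$. They can therefore be computed in polynomial time by interpolation.

For a rational level $v$, use (F3) to compute the set

$$\{k\in\mathbb R:\ \exists T\in[T_0,2T_0]\text{ with }0\le\nu T-k\le1\text{ and }f(T,k)\le v\,g(T,k)\}.$$

It is a union of polynomially many points and intervals with algebraic endpoints. We can therefore decide whether it contains an integer, and if so find one together with a corresponding $T$. This single test covers all the oscillations in the window, of which there may be exponentially many.

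Bisection on $v$ minimizes $f/g$ within $\varepsilon/20$, and the Lipschitz bound allows us to round $T$ to a rational. Comparing the windows with each other and with $T=0$ completes the algorithm.

It remains to consider small dimensions. The spectrum of $H$ is invariant under conjugation and negation. Moreover, with $\Phi=(i\omega I-A)^{-1}$, for all but finitely many real $\omega$ we have

$$(-1)^n\det(i\omega I-H)=|\det(i\omega I-A)|^2\det(I+\Phi^*Q\Phi S)\ge0.$$

Hence purely imaginary eigenvalues have even multiplicity. Each nonzero frequency therefore accounts for at least four of the $2n$ eigenvalues, and for $n\le3$ there is at most one such frequency. We have proved the following.

**Theorem 1.** *Assume (A1) and (A2). If all eigenvalues of $H$ that are not $q$-damped have the same frequency, a rational $T$ with $V(T)\le V^*+\varepsilon$ can be computed in time $\mathrm{poly}(L,q,\log(1/\varepsilon))$, uniformly in the dimension. For $n\le3$ the spectral condition always holds with $q=1$.*

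### 2.3 Reduction of Point to Point Steering to an Orbit Problem

We now drop the spectral condition and take $C=I$. The terminal cost is then a nonnegative constant, which we omit. If $x_0=d$, then $T=0$ is optimal. Otherwise the optimum lies in $[T_-,T_+]$ and $V^*\ge cT_-$.

Let $\eta$ be a small constant multiple of $\varepsilon$. We show that, on each of polynomially many windows, $V$ agrees within a factor $1+O(\eta)$ with a constant plus the squared distance from a point to the orbit of a nearly isometric flow.

**Dual formula.** Consider the linear space of solutions of $\dot z=Hz+\vartheta\,(w,0)$, $\dot\vartheta=0$. It contains the optimal pair $\hat z$. By (3), every element satisfies

$$\langle z,\hat z\rangle_T=\lambda(0)^{\mathsf T}x_0-\lambda(T)^{\mathsf T}d+\int_0^T\lambda^{\mathsf T}w\,dt.$$

Also $V(T)-cT=\|\hat z\|_T^2=\max_z\,[2\langle z,\hat z\rangle_T-\|z\|_T^2]$.

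The solutions with $|z|_*\equiv0$ form a rational invariant subspace. On it $\dot\lambda=-A^{\mathsf T}\lambda$ and $B^{\mathsf T}\lambda=0$, so $\lambda=0$ by (A1). Passing to the quotient in rational coordinates, we obtain

$$V(T)-cT=\max_{\dot z=\hat Hz}\Big[2\Big(a_0^{\mathsf T}z(0)-b_0^{\mathsf T}z(T)+\int_0^Tg^{\mathsf T}z\,dt\Big)-\|z\|_T^2\Big].\tag{10}$$

The vectors $a_0,b_0,g$ are rational, and $\hat H$ has dimension less than $N=2n+2$. This system is observable through $|\cdot|_*$. Hence (F2) gives $|z(t)|\le K\|z\|_T$ on $[0,T]$.

**Separation of the endpoints.** Fix a rational $T_0\in[T_-,T_+]$ and a large integer $P$. Set

$$\gamma=\frac{8P}{T_0},\qquad\beta=N\gamma,\qquad\sigma=\frac{\eta}{52N^2\beta},$$

and consider horizons $T=T_0+s$ with $0\le s\le\sigma$. Split $z=z_-+z_0+z_+$ along the spectral subspaces $\mathcal Z_-,\mathcal Z_0,\mathcal Z_+$ of $\hat H$ on which $\operatorname{Re}\mu<-P/T_0$, $|\operatorname{Re}\mu|\le P/T_0$ and $\operatorname{Re}\mu>P/T_0$, respectively. By (F1), for $t\ge0$,

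$$\begin{aligned}|z_-(t)|+|z_+(T-t)|&\le K(1+t)^Ne^{-Pt/T_0}\|z\|_T,\\ |z_0(-t)|+|z_0(T+t)|&\le K(1+t)^Ne^{Pt/T_0}\|z\|_T,\end{aligned}\tag{11}$$

where $K$ is independent of $P$. Introduce the weight

$$\rho(t)=\begin{cases}1-\frac12e^{\gamma(t-T_0/2)},&t\le T_0/2,\\[2pt] \frac12e^{-\gamma(t-T_0/2)},&t\ge T_0/2.\end{cases}$$

It satisfies $-\gamma\rho\le\dot\rho\le0$ and $\rho(t)+\rho(T_0-t)=1$. Therefore $1-\eta\le\rho(t)+\rho(T-t)\le1$. Define

$$\mathcal E_1(\zeta)=\int_0^\infty\rho(t)\,|e^{\hat Ht}\zeta|_*^2\,dt\quad\text{on }\mathcal Z_-\oplus\mathcal Z_0,$$

$$\mathcal E_2(\zeta)=\int_0^\infty\rho(t)\,|e^{-\hat Ht}\zeta|_*^2\,dt\quad\text{on }\mathcal Z_0\oplus\mathcal Z_+.$$

On $[0,T]$ we have $\rho(t)e^{-P(T-t)/T_0}\le e^{-P/2}$, as one checks separately for $t\le T_0/2$ and $t\ge T_0/2$. For $t\ge T$ we have $\rho(t)\le e^{-4P}e^{-\gamma(t-T)}$. By (11), deleting $z_+$ from $\int_0^T\rho|z|_*^2dt$ and extending the integral to infinity changes it by at most $Ke^{-P/2}\|z\|_T^2$. The same argument applies at the other endpoint. For a large enough $P=\mathrm{poly}(\ell)$ we conclude that

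$$\mathcal E_1\big(z_-(0)+z_0(0)\big)+\mathcal E_2\big(z_0(T)+z_+(T)\big)=(1+O(\eta))\|z\|_T^2.\tag{12}$$

In the linear part of (10), delete $z_+(0)$ and $z_-(T)$. Also extend the integral of $z_-$ to $[0,\infty)$ and that of $z_+$ to $(-\infty,T]$. By (11), the error is at most $Ke^{-P}\|z\|_T$.

The square root of (10) is a dual norm. These changes and (12) therefore alter it by a factor $1+O(\eta)$ and an additive term $Ke^{-P}$. We choose $P$ so that also $(Ke^{-P})^2\le\eta^2cT_-$. The total effect on $V(T)$ is then a factor $1+O(\eta)$.

We can now maximize over the independent variables $z_-(0)$ and $z_+(T)$ by completing squares. For $\zeta\in\mathcal Z_0$, let

$$W_1(\zeta)=\min_{\zeta_-\in\mathcal Z_-}\mathcal E_1(\zeta_-+\zeta),\qquad W_2(\zeta)=\min_{\zeta_+\in\mathcal Z_+}\mathcal E_2(\zeta+\zeta_+).$$

Let $F$ be the restriction of $\hat H$ to $\mathcal Z_0$, and restrict $g$ to the same space. The modified maximum equals

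$$\kappa+\max_{\zeta\in\mathcal Z_0}\big[2(a-v(T))^{\mathsf T}\zeta-W_1(\zeta)-W_2(e^{FT}\zeta)\big],\qquad v(T)=e^{F^{\mathsf T}T}b-\int_0^Te^{F^{\mathsf T}t}g\,dt.\tag{13}$$

The number $\kappa\ge0$ and the vectors $a,b$ do not depend on $s$.

**Near isometry.** For $t\ge0$ we have $\rho(\cdot-t)\le e^{\gamma t}\rho(\cdot)$, and thus $\mathcal E_1(e^{\hat Ht}\zeta)\le e^{\gamma t}\mathcal E_1(\zeta)$. Since $\mathcal Z_-$ is invariant, $W_1(e^{Ft}\zeta)\le e^{\gamma t}W_1(\zeta)$. In a $W_1$-orthonormal basis this means $F+F^{\mathsf T}\preceq\gamma I$.

On the other hand, the definition of $\mathcal Z_0$ gives $|\operatorname{tr}(F+F^{\mathsf T})|\le N\gamma/4$. The smallest eigenvalue of $F+F^{\mathsf T}$ is therefore at least $-5N\gamma/4$. The same reasoning applies to $W_2$ and $-F$. For the associated bilinear forms we obtain

$$|2W_i(\zeta,F\zeta)|\le\tfrac54N\gamma\,W_i(\zeta),\qquad i=1,2.\tag{14}$$

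Consequently, replacing $W_2(e^{FT}\zeta)$ by $W_2(e^{FT_0}\zeta)$ changes (13) by a factor $1+O(\eta)$. The form $W(\zeta)=W_1(\zeta)+W_2(e^{FT_0}\zeta)$ also satisfies (14). In $W$-orthonormal coordinates, the maximum becomes $\kappa+|a-v(T)|^2$, where $v'=F^{\mathsf T}v-g$.

Finally, append to both $a$ and $v$ the same constant coordinate $\Lambda>|g|/\gamma$. The distance is unchanged, and the flow becomes linear with generator $G=\begin{bmatrix}F^{\mathsf T}&-g/\Lambda\\0&0\end{bmatrix}$. Writing $a$ and $b$ for the extended vectors $a$ and $v(T_0)$, we arrive at

$$V(T_0+s)=(1+O(\eta))\big(cT_0+\kappa+|a-e^{Gs}b|^2\big),\qquad\|G+G^{\mathsf T}\|\le2\beta,\tag{15}$$

for $0\le s\le\sigma$, with an absolute implied constant. If $\mathcal Z_0=\{0\}$, the distance term is absent.

All quantities in (15) can be computed to any polynomial number of bits in polynomial time. Indeed, the spectral projectors have norm at most $K$ and their nonzero singular values are at least one, so they yield well conditioned bases. The entries of $\mathcal E_i$ are elementary integrals of polynomials times exponentials. Since $P=\mathrm{poly}(\ell)$, the eigenvalues of $\mathcal E_i$, $W_i$ and $W$ lie in $[1/K,K]$. The lower bound follows from (F2) and from $\rho\ge1/2$ on $[0,T_0/2]$.

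### 2.4 Update Law for the Final Time

Our next step is to minimize $r(s)=|a-e^{Gs}b|$ on $[0,\sigma]$. The orbit may make exponentially many turns in this window, and $|b|$ may be exponentially larger than the minimum. A grid on the phases is therefore not accurate enough. We use a coarse grid only to define regions in which a linearization has small *relative* error.

Choose rationals $\nu_j$ such that the points $2\pi i\nu_j$ are within $\beta$ of the respective eigenvalues of $(G-G^{\mathsf T})/2$. Then $G$ is within $2\beta$ of a normal matrix with eigenvalues $2\pi i\nu_j$. The union of the closed discs of radius $2\pi\beta$ around these points contains the spectrum of $G$. Its boundary has length at most $4\pi^2N\beta$, and the resolvent of $G$ has norm at most $1/(4\beta)$ there.

Keep one center $2\pi i\nu_j$ in each connected component, and let $\Pi_j$ be the spectral projector of that component. Each component has diameter at most $4\pi N\beta$. Contour integration gives

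$$\sum_j\|\Pi_j\|\le2N,\qquad\|D\|\le26N^2\beta,\qquad\text{where }D=G-2\pi i\sum_j\nu_j\Pi_j.\tag{16}$$

For $y=(s,k)$, with one coordinate $k_j$ per component, define the linear map

$$\Xi(y)=sG-2\pi i\sum_jk_j\Pi_j=sD+2\pi i\sum_j(\nu_js-k_j)\Pi_j.$$

If the $k_j$ are integers, then $e^{\Xi(y)}=e^{Gs}$. Partition $[0,1]$ into $\lceil26N/\eta\rceil$ equal closed intervals. For each choice of one interval $I_j$ per component, define a *cell*

$$\{(s,k):\ 0\le s\le\sigma,\quad k_j\in\mathbb Z\text{ and }\nu_js-k_j\in I_j\text{ for all }j\}.$$

Every $s\in[0,\sigma]$ occurs in some cell. By (16), any two points $y,y'$ of one cell satisfy $\|\Xi(y'-y)\|\le\eta$.

In each cell, (F4) either finds a starting point or shows that the cell is empty. Given the current point $y=(s,k)$, let $v=e^{Gs}b$. The update law is

$$y^+=\operatorname*{arg\,min}_{y'\text{ in the cell}}\hat r(y'),\qquad\hat r(y')=|a-v-\Xi(y'-y)v|.\tag{17}$$

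This is a Gauss–Newton step for the final time in which each group of modes may also skip any whole number of turns. It is a convex quadratic problem with at most $N$ integer variables.

To analyze it, write $r(y)=r(s)$ and $\Xi=\Xi(y'-y)$. Then $r(y')=|a-e^{\Xi}v|$. The exponential series gives $|(e^\Xi-I-\Xi)v|\le\eta|\Xi v|$, and therefore

$$|r(y')-\hat r(y')|\le\eta\,|\Xi v|\le\eta\,\big(r(y)+\hat r(y')\big).\tag{18}$$

Note that the size of $b$ does not appear in this bound.

Let $y_*$ minimize $r$ in the cell, with value $r_*$. Applying (18) at $y_*$ gives $\hat r(y^+)\le\hat r(y_*)\le(r_*+\eta r(y))/(1-\eta)$. Applying it again at $y^+$, we get for $\eta\le1/6$

$$r(y^+)\le(1+3\eta)\,r_*+3\eta\,r(y).$$

The initial residual is at most $K$. After $j$ steps the residual is thus at most $(1+12\eta)r_*+2^{-j}K$.

At every step we round the coefficients of the affine map in (17) to one fixed polynomial precision. The cells lie in a ball of radius $K$, so the resulting additive error can be made smaller than any prescribed $1/K$. The rounding also keeps the bit length of the iterates uniformly polynomial. Hence $\mathrm{poly}(\ell)$ steps give $r^2\le(1+O(\eta))r_*^2+\eta cT_-$.

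Since $\sigma/T_0=\eta/(416N^3P)$, uniform subdivision of the dyadic intervals covers $[T_-,T_+]$ with $\mathrm{poly}(\ell)/\eta$ windows. Each window has at most $\lceil26N/\eta\rceil^N$ cells. We run (17) in all of them, evaluate $V$ at the resulting horizons by (8) and (9), and keep the best. By (15), its cost is at most $(1+O(\eta))V^*$.

A simpler argument suffices when $w=0$ and $d=0$. A trajectory can then wait at the origin, so $V(T')\le(T'/T)V(T)$ for $T'\ge T$, and a grid of relative spacing $\eta$ achieves the same accuracy. Hence we have the following result.

**Theorem 2.** *Assume (A1) and $C=I$. For every fixed $n$, a rational $T$ with $V(T)\le(1+\varepsilon)V^*$ can be computed in time polynomial in $L$ and $1/\varepsilon$. No condition on the spectrum is needed. If $w=0$ and $d=0$, the running time is polynomial uniformly in $n$.*

## 3 Hardness Results

We now give three families of systems that show the limits of Theorems 1 and 2. All of them have $Q=0$ and $w=0$ and satisfy (A1) and (A2).

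The first two families use the following theorem [11]. Given positive integers $a_1,a_2,a_3$ in binary, it is NP-complete to decide whether

$$a_1X^2+a_2Y=a_3\tag{19}$$

has a solution in nonnegative integers.

Let $h=\max a_i$ and $M=M_0h^{18}$, where $M_0$ is a large absolute integer constant. Let $\tilde\pi$ be a rational with $O(\log M)$ bits within $1/M$ of $\pi$. Define

$$U(T)=\frac{M^2}{2\tilde\pi^2}\Big(1-\cos\frac TM\Big),\qquad Y_1(T)=\frac{M^2}{2\tilde\pi}\big(1-e^{-T/M^3}\cos T\big),\qquad Y_2(T)=\frac{M^2}{2\tilde\pi}\sin\frac T{M^3}.$$

Suppose that

$$T=2\pi(X+MY)+\tau,\qquad X,Y\in\mathbb Z,\qquad |X|,|Y|=O(h^2),\qquad\tau=O(M^{-2}).\tag{20}$$

Then $T/M\equiv(2\pi X+\tau)/M$ modulo $2\pi$, and $T/M^3=2\pi Y/M^2+O(h^2/M^3)$. Taylor expansion gives $U=X^2+O(h^8/M)$ and $Y_i=Y+O(h^8/M)$. Therefore

$$a_1U+a_2Y_i-a_3=a_1X^2+a_2Y-a_3+O(M^{-1/2}),\qquad i=1,2.\tag{21}$$

The implied constants are absolute and do not depend on $M_0$. Thus the single real variable $T$ encodes both unknowns of (19).

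### 3.1 Two Oscillators

The dynamics is

$$\dot x_1=-\frac{x_1}{M^3}-x_2+u,\qquad\dot x_2=x_1-\frac{x_2}{M^3},\qquad\dot x_3=-\frac{x_4}M+u,\qquad\dot x_4=\frac{x_3}M,$$

with $x(0)=(1,0,1,0)$. It is controllable because the two blocks are controllable and have disjoint spectra. There is no terminal constraint. We take $c=M^{-3}$, $R=M^{10}$ and

$$\phi(x)=\Big(\frac{a_1M^2}{2\tilde\pi^2}(1-x_3)+\frac{a_2M^2}{2\tilde\pi}(1-x_1)-a_3\Big)^2+M^4x_2^2.$$

This function has a rational zero, so it has the form required in (1). The input length is $O(\log M)$, and $H$ has exactly the two frequencies $1$ and $1/M$.

**Theorem 3.** *There is an absolute constant $\delta>0$ such that, for problems with $n=4$ and $m=1$ satisfying (A1) and (A2), it is NP-hard to distinguish $V^*\le2^{-\delta L}/16$ from $V^*\ge1/16$.*

*Proof.* Along the uncontrolled motion $\bar x$ we have $\phi(\bar x(T))=(a_1U+a_2Y_1-a_3)^2+M^4\bar x_2^2$. If $(X,Y)$ is a nonnegative solution of (19), take $u=0$ and $T=2\pi(X+MY)$. By (21), the cost is $O(1/M)$. This is at most $2^{-\delta L}/16$ for a suitable $\delta$.

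Conversely, suppose that some control and horizon have cost less than $1/16$. Then $T\le M^3$ and $\int u^2dt\le M^{-10}$. Since $\|e^{At}\|\le1$ for $t\ge0$, we get $|x(T)-\bar x(T)|=O(M^{-7/2})$. The function $\sqrt\phi$ is $O(hM^2)$-Lipschitz, so $\sqrt{\phi(\bar x(T))}\le1/2$.

Both $U$ and $Y_1$ are nonnegative, and hence both are at most $2h$. The bound on $Y_1$ gives $\cos T>0$ and $T=O(hM)$. The bound $|\bar x_2|\le M^{-2}/2$ then gives $T=2\pi k+O(M^{-2})$ for an integer $k\ge0$.

Write $k=X+MY$ with $|X|\le M/2$. Then $Y\ge0$ and $Y=O(h)$, and the bound on $U$ gives $X=O(\sqrt h)$. So (20) holds. By (21), the integer $a_1X^2+a_2Y-a_3$ has absolute value less than one. Thus $(|X|,Y)$ solves (19). ∎

### 3.2 Seven Oscillators

In this subsection we consider the task of bringing undamped oscillators to rest with a time and energy cost. In complex coordinates the dynamics is

$$\dot\xi_j=i\omega_j\xi_j+u_j,\qquad u_j\in\mathbb R,\qquad j=1,\dots,7.$$

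The terminal constraint is $\xi(T)=0$ and the cost is $\int_0^T(c+|u|^2)\,dt$.

**Theorem 4.** *For these systems, which have $n=14$, it is NP-hard to approximate $V^*$ within an additive error $\varepsilon$ given in binary. Unless P = NP, the running time in Theorem 2 therefore cannot be made polynomial in $L$ and $\log(1/\varepsilon)$, even for $n=14$, $w=0$ and $d=0$.*

*Proof.* Let $\Gamma=\lfloor a_3/a_1\rfloor$, and consider the $2\pi M^3$-periodic function

$$f(T)=U+4h\,(a_1U+a_2Y_2-a_3)^2+M^5(1-\cos T)+M^3\Big(1-\cos\frac T{M^3}\Big).$$

If (19) has a nonnegative solution, then $X^2\le\Gamma$, and the expansions above give $f(2\pi(X+MY))\le\Gamma+1/4$.

Conversely, suppose that $f(T)\le\Gamma+3/4$ with $|T|\le\pi M^3$. Each of the four terms is nonnegative and hence at most $2h$. The third term gives $T=2\pi(X+MY)+O(M^{-2})$, where we take $|X|\le M/2$. The first gives $X=O(\sqrt h)$, and the fourth gives $|T|/M^3<\pi/2$. The second gives $|a_1U+a_2Y_2-a_3|\le1/\sqrt2$, so that $Y_2=O(h^2)$ and $Y=O(h^2)$.

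Thus (20) holds, and (21) shows that the integers $X,Y$ satisfy (19). Since $U\le\Gamma+3/4$, we have $X^2\le\Gamma$, which forces $Y\ge0$. It is therefore NP-hard to approximate $\min f$ within $1/5$.

We now embed $f$ in the cost. Expanding the square gives $f(T)=f_0+\sum_{j=1}^7\operatorname{Re}(f_je^{2i\omega_jT})$, where

$$2\omega_j\in\{1,\ M^{-1},\ 2M^{-1},\ M^{-3},\ 2M^{-3},\ M^{-1}+M^{-3},\ M^{-1}-M^{-3}\}.$$

This fixes the frequencies. Choose initial states $\xi_j$ with rational real and imaginary parts such that $|i\xi_j^2/\omega_j-f_j|\le1/700$. Let $\tilde f$ be the function with coefficients $i\xi_j^2/\omega_j$ in place of $f_j$, so that $|\tilde f-f|\le1/100$. Put $E=2\sum_j|\xi_j|^2$. The term of frequency one ensures $E\ge1$.

The least energy that brings oscillator $j$ to rest at time $T$ is $\xi_j^{\mathsf T}\mathcal W_j^{-1}\xi_j$, where $\xi_j$ is read as a vector in $\mathbb R^2$ and $\mathcal W_j$ is the Gramian of $(\cos\omega_jt,-\sin\omega_jt)$ on $[0,T]$. Direct integration gives $\mathcal W_j=\frac T2I+\Delta_j$, with

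$$\|\Delta_j\|\le\frac1{2\omega_j},\qquad-4\,\xi_j^{\mathsf T}\Delta_j\xi_j=\operatorname{Re}\Big(\frac{i\xi_j^2}{\omega_j}\big(e^{2i\omega_jT}-1\big)\Big).$$

Set $c=E/T_0^2$ for a large integer $T_0$. In the rest of the proof, $K$ denotes a fixed power of $M$ that does not depend on $T_0$. Expanding $\mathcal W_j^{-1}$ for $T\ge K$, we obtain

$$V(T)=\frac{2E}{T_0}+\frac{E(T-T_0)^2}{TT_0^2}+\frac{\tilde f(T)-\tilde f(0)}{T^2}+O\Big(\frac K{T^3}\Big).\tag{22}$$

Taking a minimizer of $\tilde f$ within one period of $T_0$ gives

$$T_0^2\,(V^*-2E/T_0)\le\min\tilde f-\tilde f(0)+O(K/T_0).$$

Since $\mathcal W_j\preceq TI$, we also have $V(T)\ge cT+E/(2T)$ for all $T>0$. For large $T_0$, an optimal horizon therefore lies in $[T_0/6,3T_0]$, and (22) confines it further to $|T-T_0|\le K\sqrt{T_0}$. Hence

$$T_0^2\,(V^*-2E/T_0)=\min\tilde f-\tilde f(0)+O\big(K/\sqrt{T_0}\big).$$

Let $T_0$ be a large fixed power of $M$. Then an approximation of $V^*$ within $1/(100T_0^2)$ determines $\min f$ within $1/5$. The last assertion of the theorem follows because $V^*\le3E/T_0$ and the cost of any returned horizon can be evaluated in polynomial time. ∎

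### 3.3 Bank of Oscillators

The last system consists of an unbounded number of fully actuated oscillators. Here $A$ is skew symmetric, $B=R=C=I$, $\phi=0$ and $c=1$. The Gramian is $TI$, so

$$V(T)=T+\frac{f(T)}T,\qquad f(T)=|d-e^{AT}x_0|^2.$$

**Theorem 5.** *For these systems, with $n$ part of the input, it is NP-hard to approximate $V^*$ within any constant factor.*

*Proof.* Consider $r$ equations $\sum_{j\in J_e}y_j=b_e$ over $\mathbb F_2$ in $k$ unknowns, and let $\mathrm{OPT}$ be the least number of equations violated by an assignment. Approximating $\mathrm{OPT}$ within any constant factor is NP-hard [18]. By Gaussian elimination we may assume $\mathrm{OPT}\ge1$. On the $k$-dimensional torus, define

$$\Theta(\theta)=\sum_e\Big|\exp\Big(i\sum_{j\in J_e}\theta_j\Big)-(-1)^{b_e}\Big|^2+(rk)^2\sum_j|e^{2i\theta_j}-1|^2=\Theta_1+\Theta_2.$$

On $\{0,\pi\}^k$, this function equals four times the number of violated equations.

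Let $\bar\theta$ be a point of $\{0,\pi\}^k$ nearest to $\theta$. The function $\sqrt{\Theta_1}$ is $\sqrt{rk}$-Lipschitz, and $\sqrt{\Theta_2(\theta)}\ge rk\,|\theta-\bar\theta|$. Therefore

$$2\sqrt{\mathrm{OPT}}\le\sqrt{\Theta_1(\bar\theta)}\le\sqrt{\Theta_1(\theta)}+\sqrt{\Theta_2(\theta)}\le\sqrt{2\Theta(\theta)}.$$

It follows that $2\,\mathrm{OPT}\le\min\Theta\le4\,\mathrm{OPT}$.

Now put $\theta_j=\Lambda^{j-1}T$ for an integer $\Lambda$. By choosing the digits of $T/2\pi$ in base $\Lambda$, we can approximate any phase vector within $O(1/\Lambda)$ in every coordinate. For a large enough $\Lambda=\mathrm{poly}(r,k)$, the minimum $f_*$ of $f(T)=\Theta(\theta(T))$ thus satisfies $2\,\mathrm{OPT}\le f_*\le5\,\mathrm{OPT}$.

Each term of $f$ is the squared distance from an oscillator of integer frequency to an integer target. So $f$ has the required form, with $n=2(r+k)$ and data of polynomial length. Since $f$ is $2\pi$-periodic, it has a minimizer in $[\sqrt{f_*},\sqrt{f_*}+2\pi]$. Hence

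$$2\sqrt{f_*}\le V^*\le2\sqrt{f_*}+2\pi\le7\sqrt{f_*}.$$

A constant factor approximation of $V^*$ would therefore give one of $\mathrm{OPT}$. ∎

## References

[1] D. H. Jacobson and D. Q. Mayne. *Differential Dynamic Programming*. American Elsevier, 1970.

[2] W. Sun, E. Theodorou, and P. Tsiotras. Model based reinforcement learning with final time horizon optimization. arXiv:1509.01186, 2015.

[3] A. De Marchi and M. Gerdts. Free finite horizon LQR: A bilevel perspective and its application to model predictive control. *Automatica*, 100:299–311, 2019.

[4] G. Ha, K. Fujimoto, and I. Maruta. Free-horizon Newton method for nonlinear optimal control. arXiv:2608.07108, 2026.

[5] E. I. Verriest and F. L. Lewis. On the linear quadratic minimum-time problem. *IEEE Transactions on Automatic Control*, 36(7), 1991.

[6] D. J. Webb and J. van den Berg. Kinodynamic RRT*: Optimal motion planning for systems with linear differential constraints. arXiv:1205.5088, 2012.

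[7] K. Stachowicz and E. A. Theodorou. Optimal-horizon model predictive control with differential dynamic programming. In *International Conference on Robotics and Automation*, pages 1440–1446, 2022.

[8] M. Dai and Z. Ren. HOP: Fast differential dynamic programming for horizon-optimal trajectory planning. In *Robotics: Science and Systems*, 2026.

[9] V. Dinesh and S. Roy. Shifted-chart composition for horizon-optimal time-varying LQR. arXiv:2610.14621, 2026.

[10] R. R. Wilde and P. V. Kokotović. A dichotomy in linear control theory. *IEEE Transactions on Automatic Control*, 17(3), 1972.

[11] K. L. Manders and L. Adleman. NP-complete decision problems for binary quadratics. *Journal of Computer and System Sciences*, 16(2):168–184, 1978.

[12] J. A. De Loera, R. Hemmecke, M. Köppe, and R. Weismantel. Integer polynomial optimization in fixed dimension. *Mathematics of Operations Research*, 31(1), 2006.

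[13] P. Bell, J.-C. Delvenne, R. Jungers, and V. D. Blondel. The continuous Skolem–Pisot problem: On the complexity of reachability for linear ordinary differential equations. arXiv:0809.2189, 2008.

[14] P. Bürgisser, M. L. Doğan, V. Makam, M. Walter, and A. Wigderson. Complexity of robust orbit problems for torus actions and the abc-conjecture. arXiv:2405.15368, 2024.

[15] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[16] G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In *Automata Theory and Formal Languages*, Lecture Notes in Computer Science 33, 1975.

[17] A. Del Pia. Convex quadratic sets and the complexity of mixed integer convex quadratic programming. arXiv:2311.00099, 2023.

[18] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54(2):317–331, 1997.
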